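# Differential Privacy for Free from Flajolet-Martin Sketches: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu et al. (USENIX Security 2021) give an algorithm that computes a cardinality $N_0$ above which the Flajolet-Martin (FM) estimator, with a secret random hash function, is to be $(\varepsilon,\delta)$-differentially private without added noise. Their analysis uses the Poisson form of the estimator's distribution, and takes seven lemmas and an appendix of polynomial inequalities. We prove their theorem for that distribution, with the same $N_0$ and for all $\varepsilon>0$ and $0<\delta<1$, from two short lemmas. The main observation is that merging carries a privacy inequality for the whole sketch from one cardinality to all larger ones. The hard half of the theorem therefore has to be checked only once.

We also consider the exact distribution, where the same $N_0$ can be too small. For it we prove privacy at every cardinality of at least $\max\{\ln(1/\delta),22\}/(1-e^{-\varepsilon})$.

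## 1 Introduction

Differential privacy is normally obtained by adding noise, which costs accuracy and, inside a secure computation, time. A randomized sketch is already noisy. If its hash function stays secret, that noise may be enough.

Hu et al. [7] use this in a protocol for Private Distributed Cardinality Estimation. The protocol computes the FM estimator [5] of a union of sets and reveals nothing else. Their main privacy result, Theorem 4 of [7], says that the output is $(\varepsilon,\delta)$-differentially private once the union has at least $N_0=\mathit{FindN}_0(\varepsilon,\delta)$ elements.

Most of their proof serves one purpose. The algorithm $\mathit{FindN}_0$ tests an inequality at a particular cardinality, and privacy is needed at every larger one. To bridge the two, the proof follows a product whose factors and length both change with the cardinality. This leads to a two-variable polynomial inequality, which is settled through six successive derivatives.

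**Contributions** We give a proof in which that product is used at a single cardinality. Throughout, the hash function is a uniformly random function hidden from the adversary, as in [7].

- **A short proof with the same threshold.** Theorem 1 proves the result for the Poisson law of the estimator, which is the law analysed in [7]. It covers all $\varepsilon>0$, all $0<\delta<1$, all sketch widths and all sets of outputs. The proof is the whole of Section 4. It needs only geometric series, Bernoulli's inequality and union bounds, and uses no lemma of [7].

- **The exact law.** The Poisson law is an approximation, and the difference matters. For the exact law, the threshold $N_0$ fails at $\varepsilon=1/2$, $\delta=2^{-40}$. Theorem 2 gives a valid threshold in closed form for all parameters. When $\delta\le 2^{-32}$, it shows that running $\mathit{FindN}_0$ with $1-e^{-\varepsilon}$ in place of $\varepsilon$ is enough. This part is not needed for Theorem 1.

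Our subject is the distribution of the output. We do not revisit the cryptographic security of the protocol.

## 2 Related Work

The proof in [7] consists of Lemmas 1–7, Theorems 2–3 and Appendix H of that paper. We keep its threshold and its division into two one-sided inequalities. Our route also closes two gaps. First, [7] verifies the privacy inequality for individual outputs, which does not by itself give the same $\delta$ for sets of outputs. Second, the proof of its Lemma 7 uses the cutoff $t+c$ for $2^t<N<2^{t+1}$, where its definition gives $t+1+c$.

Choi et al. [1] and Smith et al. [8] proved that sketches which record a maximum hash value are private under a secret hash function. The closest work to ours, and the simplest earlier argument we know that covers FM bitmaps, is that of Dickens, Thaler and Ting [3]. They express the likelihood ratio of any order-invariant sketch through two quantities: the chance that a new element changes the sketch, and the number of elements whose deletion changes it. For one FM bitmap of width $w$, under the exact law, their theorem requires a cardinality of at least $w/(1-e^{-\varepsilon})$. It protects the whole bitmap, but does not give the threshold $N_0$, which is independent of $w$.

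We borrow from [3] the insertion viewpoint in Lemma 1 and the deletion viewpoint in Lemma 3. Merging in artificial elements appears in [3, 8] as a way to make small inputs private, and closure under post-processing is standard [4]. Here we use merging inside the proof, to remove the dependence on the cardinality. The coin-tossing description of geometric samples in Lemma 3 is classical; see [6, Example 1].

Secrecy is essential. Desfontaines et al. [2] show that accurate sketches leak to an adversary who can see and merge them. Wang et al. [9] point out that the protocol of [7] is not private against data parties, who hold the hash key.

## 3 Preliminaries

### 3.1 FM Sketches

There are cells $1,2,\dots$, and cell $j$ has *mass* $2^{-j}$. Let $S_N$ be the set of occupied cells at cardinality $N$. We consider two laws.

- **Exact law.** Each of $N$ elements independently chooses a cell according to the masses.
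- **Poisson law.** The cells are occupied independently, cell $j$ with probability $1-e^{-N/2^j}$.

Under either law $S_N$ is almost surely finite, and sketches can be *merged*: the union of independent copies of $S_N$ and $S_{N'}$ is distributed as $S_{N+N'}$.

A sketch of width $w\ge2$ fuses the cells $w,w+1,\dots$ into one last cell of mass $2^{1-w}$. We allow $w=\infty$, meaning no fusing. In every case the masses are powers of two and sum to 1.

The estimator $z_N$ counts the occupied cells that precede the first empty one, and equals $w$ if none is empty. It is a function of $S_N$. Under the Poisson law with $w=\infty$,

$$\Pr[z_N=k]=e^{-N/2^{k+1}}\prod_{j=1}^{k}\bigl(1-e^{-N/2^j}\bigr).$$

This is formula (5) of [7], on which the analysis there is based.

### 3.2 Differential Privacy

The law of $z_N$ depends on the input set only through its size. The estimator is therefore $(\varepsilon,\delta)$-*differentially private from cardinality* $N_0$ if, for all $N\ge N_0$ and all sets $R$ of outputs,

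$$\Pr[z_N\in R]\le e^{\varepsilon}\Pr[z_{N+1}\in R]+\delta, \tag{1}$$

$$\Pr[z_{N+1}\in R]\le e^{\varepsilon}\Pr[z_N\in R]+\delta. \tag{2}$$

### 3.3 The Threshold $N_0$

Algorithm 8 of [7] defines $\mathit{FindN}_0(\varepsilon,\delta)=\max(N_1,N_2)$ as follows.

Let $k_{min}(\varepsilon)$ be the least integer $h\ge0$ with $2^{-(h+1)}\le\varepsilon$. With $h=k_{min}(\varepsilon)$, the number $N_1$ is the least positive integer $N$ such that

$$1-\prod_{j=1}^{h}\bigl(1-e^{-N/2^j}\bigr)+e^{-N}\le\delta .$$

(The algorithm writes the product in expanded form.) The left side is at least $e^{-N/2^h}$, also when $h=0$. Hence

$$N_1\ge 2^{h}\ln(1/\delta). \tag{3}$$

Let $c$ be the least positive integer with $2^{-c(c+1)/2}\le\delta$, and put

$$\Psi(N,k)=\prod_{j=1}^{k}\frac{1-e^{-N/2^j}}{1-e^{-(N+1)/2^j}} .$$

Let $t_0$ be the least positive integer with $\Psi(2^{t_0},t_0+c)\ge e^{-\varepsilon}$. Then $N_2$ is the least integer in $(2^{t_0-1},2^{t_0}]$ with $\Psi(N_2,t_0+c)\ge e^{-\varepsilon}$. We use only that

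$$t_0\ge1,\qquad N_2\le 2^{t_0},\qquad \Psi(N_2,t_0+c)\ge e^{-\varepsilon}. \tag{4}$$

## 4 Privacy Analysis

### 4.1 Intuition

Inequality (1) is easy. A new element changes the estimator only by landing in the first empty cell, and that cell almost always has small mass.

For (2), the obstacle is that estimators cannot be merged: $z_N$ forgets the cells beyond the first gap. We therefore prove (2) for the whole set $S_N$. Once this is known at $N_2$, merging gives it at every larger cardinality. At $N_2$, among all sets of $k$ cells, the gap-free set $\{1,\dots,k\}$ has the worst likelihood ratio, and $\Psi$ bounds that ratio. It remains to see that more than $t_0+c$ cells are rarely occupied.

### 4.2 Adding an Element

**Lemma 1.** *Let $h\ge0$ be an integer. Assume either the Poisson law and $2^{-(h+1)}\le\varepsilon$, or the exact law and $2^{-(h+1)}\le1-e^{-\varepsilon}$. Then (1) holds whenever $N\ge2^h\ln(1/\delta)$.*

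*Proof.* Write $S_{N+1}=S_N\cup T$, where $T$ is an independent copy of $S_1$. Call a cell of the width-$w$ sketch *heavy* if its mass is at least $2^{-h}$. Any other cell has mass at most $2^{-(h+1)}$, so $T$ misses it with probability at least $e^{-\varepsilon}$.

Let $B$ be the event that $T$ hits a heavy cell left empty by $S_N$. A cell of mass $\pi$ is hit with probability at most $\pi$, and is left empty with probability at most $e^{-N\pi}$. The masses sum to 1, so $\Pr[B]\le e^{-N/2^h}\le\delta$.

The estimator changes only if $T$ hits the first empty cell of $S_N$. Hence

$$1\le e^{\varepsilon}\Pr[z_{N+1}=z_N\mid S_N]+\Pr[B\mid S_N].$$

Indeed, if that cell is heavy, the two probabilities sum to at least 1. If it is not heavy, or there is no empty cell, the first probability is at least $e^{-\varepsilon}$. Multiply by the indicator of $z_N\in R$ and take expectations. $\square$

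### 4.3 Removing an Element

**Lemma 2.** *Assume the Poisson law. Let $M,t,c$ be positive integers with $M\le2^t$ and $\Psi(M,t+c)\ge e^{-\varepsilon}$. For every $N\ge M$ and every family $E$ of sets of cells,*

$$\Pr[S_{N+1}\in E]\le e^{\varepsilon}\Pr[S_N\in E]+2^{-c(c+1)/2}.$$

*Proof.* **Merging.** It suffices to treat $N=M$. For larger $N$, the sets $S_N$ and $S_{N+1}$ are distributed as $S_M\cup T$ and $S_{M+1}\cup T$, where $T$ is an independent copy of $S_{N-M}$. Apply the case $N=M$ to the family $\{s:s\cup T\in E\}$ and average over $T$.

**The likelihood ratio.** Define

$$g(u)=1-\frac1{1+e^{-u}+\dots+e^{-Mu}},\qquad\text{so that}\qquad g(u)=\frac{e^{Mu}-1}{e^{(M+1)u}-1}\quad(u\ne0).$$

The first form shows that $g$ is decreasing on $\mathbb R$. The second shows that the $j$th factor of $\Psi(M,k)$ is $g(-2^{-j})=e^{2^{-j}}g(2^{-j})$. In particular, each factor lies between $g(0)=1-\frac1{M+1}$ and $1$.

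For a finite set $s$ we have $\Pr[S_N=s]=e^{-N}\prod_{j\in s}(e^{N/2^j}-1)$. Let $k=|s|$ and $d(s)=\max(k-t-c,0)$. Then

$$\frac{\Pr[S_M=s]}{\Pr[S_{M+1}=s]}=e\prod_{j\in s}g(2^{-j})\ \ge\ e\prod_{j=1}^{k}g(2^{-j})\ \ge\ \Psi(M,k)\ \ge\ e^{-\varepsilon}\Bigl(1-\frac{d(s)}{M+1}\Bigr).$$

The first inequality holds because $g$ is decreasing, and the second because $\sum_{j\le k}2^{-j}\le1$. The third is the hypothesis, with Bernoulli's inequality applied to the $d(s)$ extra factors. Clearing the denominator and summing over $s\in E$ gives

$$\Pr[S_{M+1}\in E]\le e^{\varepsilon}\Pr[S_M\in E]+\frac{\mathbb E\,d(S_{M+1})}{M+1}. \tag{5}$$

**The error term.** Let $Y$ count the cells $j>t$ in $S_{M+1}$. Then $d(S_{M+1})\le\max(Y-c,0)\le\binom{Y}{c+1}$. Put $x=(M+1)/2^t$, so $x\le3/2$. Cell $t+j$ is occupied with probability at most $x2^{-j}$, independently of the others. Hence

$$\mathbb E\binom{Y}{c+1}\le x^{c+1}\sum_{0<j_1<\dots<j_{c+1}}2^{-(j_1+\dots+j_{c+1})}=\prod_{i=1}^{c+1}\frac{x}{2^i-1}.$$

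For the equality, sum over the gaps $j_1,\ j_2-j_1,\dots,\ j_{c+1}-j_c$. They occur in the exponent $c+1,c,\dots,1$ times, and each gives a geometric series.

The factor with $i=1$ is $x\le M+1$. Each factor with $i\ge2$ is at most $2^{1-i}$. So the last term of (5) is at most $2^{-(1+2+\dots+c)}$. $\square$

### 4.4 Single FM Sketch

The two lemmas give Theorem 4 of [7].

**Theorem 1.** *Let $\varepsilon>0$ and $0<\delta<1$. Under the Poisson law, and for every width, the FM estimator is $(\varepsilon,\delta)$-differentially private from cardinality $\mathit{FindN}_0(\varepsilon,\delta)$.*

*Proof.* Let $N\ge\max(N_1,N_2)$. By (3), Lemma 1 with $h=k_{min}(\varepsilon)$ gives (1). By (4), Lemma 2 applies with $M=N_2$ and $t=t_0$. Since the estimator is a function of the set of occupied cells and $2^{-c(c+1)/2}\le\delta$, this gives (2). $\square$

## 5 Extensions

### 5.1 The Exact Law

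Theorem 1 does not carry over unchanged to the exact law. Take $\varepsilon=1/2$ and $\delta=2^{-40}$, so that $k_{min}=0$, $N_1=28$ and $c=9$. Since $\Psi(32,14)\ge(32/33)^{14}>e^{-1/2}$, we have $t_0\le5$, and so $N_0\le32$. Under the exact law $\Pr[z_N=0]=2^{-N}$. Therefore

$$\Pr[z_{32}=0]-e^{1/2}\Pr[z_{33}=0]=2^{-32}\bigl(1-\sqrt e/2\bigr)>2^{-35}>\delta,$$

and (1) fails.

The cause is that one element misses a cell of mass $\pi$ with probability $1-\pi$, not $e^{-\pi}$. This suggests replacing $\varepsilon$ by $\theta=1-e^{-\varepsilon}$. Lemma 1 already makes this change, so we need only a substitute for Lemma 2.

**Lemma 3.** *Assume the exact law. Let $\theta=1-e^{-\varepsilon}$ and $L\ge22$. If $\theta(N+1)\ge L/2$, then (2) holds with $\delta=e^{-L}$.*

*Proof.* Among $N+1$ elements, call one *critical* if it is alone in its cell of the width-$w$ sketch and all earlier cells are occupied. Let $K$ be the number of critical elements. Deleting a uniformly random element leaves a sample of size $N$, and changes the estimator only if that element is critical. Thus

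$$\Pr[z_N\in R]\ge\mathbb E\Bigl[\mathbf 1_{z_{N+1}\in R}\Bigl(1-\frac K{N+1}\Bigr)\Bigr]\ge e^{-\varepsilon}\bigl(\Pr[z_{N+1}\in R]-\Pr[K>\theta(N+1)]\bigr).$$

It now suffices to show $\Pr[K\ge a]\le e^{-2a}$ for every integer $a\ge12$, and to take $a=\lfloor L/2\rfloor+1$.

Reveal the cells in order, stopping at the first empty one. When $r$ elements remain unplaced, each enters the next cell on a fair coin toss, unless that cell is the last, in which case all enter. So for $r\ge2$ the next cell is a singleton with probability at most $r2^{-r}$.

Until we stop, $r$ decreases at every step, so no value of $r$ occurs twice. Given any history and any $i\ge2$, the probability of meeting a further singleton while $r\ge i$ is therefore at most

$$\sum_{r\ge i}r2^{-r}=(i+1)2^{1-i}.$$

If $K\ge a$, the first singleton is met with $r\ge a$, the second with $r\ge a-1$, and so on. Conditioning successively on the first $a-3$ of them gives

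$$\Pr[K\ge a]\le\prod_{i=4}^{a}(i+1)2^{1-i}.$$

At $a=12$ the product is $13!/(24\cdot2^{63})<3\cdot10^{-11}<e^{-24}$. Every later factor is less than $e^{-2}$. $\square$

**Theorem 2.** *Let $\varepsilon>0$, $0<\delta<1$, $\theta=1-e^{-\varepsilon}$ and $L=\max\{\ln(1/\delta),22\}$. Under the exact law, and for every width, the FM estimator is $(\varepsilon,\delta)$-differentially private from cardinality $2^{k_{min}(\theta)}L$. This threshold is less than $L/\theta$. If $\delta\le2^{-32}$, it is at most $\mathit{FindN}_0(\theta,\delta)$.*

*Proof.* Let $h=k_{min}(\theta)$, so that $1/2\le2^h\theta<1$. For $N\ge2^hL$, Lemma 1 gives (1) and Lemma 3 gives (2). If $\delta\le2^{-32}$, then $L=\ln(1/\delta)$, and the last claim is (3) with $\theta$ in place of $\varepsilon$. $\square$

We have $k_{min}(\theta)=k_{min}(\varepsilon)$ unless $2^{-i}\le\varepsilon<-\ln(1-2^{-i})$ for some integer $i\ge1$. Outside these intervals, and for $\delta\le2^{-32}$, the unmodified threshold $\mathit{FindN}_0(\varepsilon,\delta)$ is therefore valid for the exact law too.

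### 5.2 Multiple Sketches

The protocol of [7] releases the sum of $m$ independent estimators. As in that paper, one passes to the sum by composition. By Theorems 3.16 and 3.20 of [4], any function of $m$ independent $(\varepsilon_0,\delta_0)$-differentially private outputs is $(m\varepsilon_0,m\delta_0)$-differentially private. For every $0<\delta'<1$, it is also

$$\Bigl(\sqrt{2m\ln(1/\delta')}\,\varepsilon_0+m\varepsilon_0(e^{\varepsilon_0}-1),\ \ m\delta_0+\delta'\Bigr)\text{-differentially private.}$$

Both guarantees hold for the sum from the cardinality that Theorem 1 (Poisson law) or Theorem 2 (exact law) gives for $(\varepsilon_0,\delta_0)$. We make no claim about the smaller thresholds that Algorithm 9 of [7] obtains numerically.

## 6 Conclusion and Future Work

For the Poisson law, the privacy theorem of [7] follows, with its original threshold, from an insertion bound and a likelihood comparison at one cardinality. Merging supplies all larger cardinalities. For the exact law the original threshold can fail, and Theorem 2 gives a replacement in closed form.

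We have not determined whether $\mathit{FindN}_0(1-e^{-\varepsilon},\delta)$ suffices for the exact law when $\delta>2^{-32}$. It would also be useful to have a direct argument for the sum of $m$ estimators that avoids the loss from composition.
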